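# Sharp Growth Conditions along Test Arcs for Problems of Bolza

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rockafellar's existence theory for problems of Bolza, with Lagrangian convex in the velocity, requires the supremum of the Hamiltonian over each bounded set of states to have a summable majorant. We take the supremum outside the integral, and ask only for an Orlicz bound along the arcs of each bounded set in a test space $X$. For $X=W^{1,q}$, $1\le q\le\infty$, and for the fractional Sobolev and Hölder spaces of continuous arcs of order less than one, we find exactly which Young functions $\Psi$ then give Rockafellar's compactness theorem in all dimensions.

For $W^{1,1}$ the criterion is $\Psi(s)/s\to\infty$. For $W^{1,m}$, $1<m<\infty$, it is $\int^\infty\Psi^{-1/m}<\infty$. For each fractional space with the same scaling as $W^{1,m}$, it drops to $\Psi(s)/s^m\to\infty$. For Lipschitz arcs no $\Psi$ suffices. Whenever the criterion fails, we construct a nonnegative $C^\infty$ Lagrangian, in dimension one or two, that satisfies the bound but has a fixed-endpoint problem with a bounded minimizing sequence and no solution.

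## 1. Introduction

Let $\mathcal A$ be the Banach space of absolutely continuous arcs $x:[0,1]\to\mathbb R^n$. We study the minimization over $\mathcal A$ of
$$\Phi(x)=\int_0^1L(t,x(t),\dot x(t))\,dt+l(x(0),x(1)).$$
The Hamiltonian of this problem is
$$H(t,x,p)=\sup_v\{p\cdot v-L(t,x,v)\}.$$

The following assumptions are in force throughout. Both $L$ and $l$ take values in $\mathbb R\cup\{+\infty\}$, and $l$ is lower semicontinuous. The function $L$ is Lebesgue $\times$ Borel measurable, lower semicontinuous in $(x,v)$, and convex in $v$. We put $\Phi(x)=+\infty$ if the endpoint term, or the integral of the positive part of the integrand, is infinite. For continuous $y$, the function $H(t,y(t),p)$ is measurable [1, Proposition 6].

Rockafellar's *basic growth condition*, which originates with Olech [2], requires for each $p$ and $r$ a summable $\varphi$ such that $H(t,x,p)\le\varphi(t)$ whenever $|x|\le r$. His semicontinuity theorem [1, Section 3] states that, under this condition, $\Phi$ is weakly sequentially lower semicontinuous and the sets
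$$\{x\in\mathcal A:\ \Phi(x)\le\beta,\ \|x\|_\infty\le r\},\qquad \beta,r\in\mathbb R,\tag{1}$$
are weakly compact. The duality formula at the center of his proof is applied to one arc at a time, and uses only the summability of $H^+$ along that arc. One may therefore ask how far the common majorant $\varphi$ can be replaced by bounds along arcs, and which arcs must be tested.

A *test space* will be a space $X=W^{\theta,q}([0,1];\mathbb R^n)$ with
$$\theta=1,\quad 1\le q\le\infty,\qquad\text{or}\qquad 1<q\le\infty,\quad 1/q<\theta<1 .$$
Its norm is $\|y\|_\infty$ plus the usual seminorm. For $\theta<1$ and $q=\infty$ it is the Hölder space $C^\theta$. Its *critical exponent* $m$ is given by
$$1/m=1-\theta+1/q .$$
Thus $m=q$ if $\theta=1$, and $1<m<q$ if $\theta<1$. A *Young function* is a convex function $\Psi:[0,\infty)\to[0,\infty)$ vanishing exactly at $0$. We set $\Psi(\infty)=\infty$.

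We say that $H$ satisfies the **$(X,\Psi)$ growth condition** if for each $p\in\mathbb R^n$ and $R>0$ there are $c>0$ and a summable $\varphi$ such that
$$\sup_{\|y\|_X\le R}\ \int_0^1\Psi\big(c\,[H(t,y(t),p)-\varphi(t)]^+\big)\,dt<\infty.\tag{2}$$
The basic growth condition implies all of these conditions, since it makes the integrand vanish. Call the pair $(X,\Psi)$ **admissible** in the following three cases.

* **(a)** $X=W^{1,1}$, and $\Psi(s)/s\to\infty$ as $s\to\infty$.
* **(b)** $X=W^{1,m}$ with $1<m<\infty$, and $\int_1^\infty\Psi(s)^{-1/m}\,ds<\infty$.
* **(c)** $X=W^{\theta,q}$ with $\theta<1$, and $\Psi(s)/s^m\to\infty$ as $s\to\infty$.

Our result is that *the $(X,\Psi)$ growth condition guarantees weak compactness of the sets (1), in every dimension, if and only if $(X,\Psi)$ is admissible.* The same criterion decides whether it guarantees a solution to every problem having a uniformly bounded minimizing sequence. Sufficiency is proved in Section 3 and necessity in Section 4.

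For example, let $\Psi(s)=s^2\log^\gamma(e+s)$ with $\gamma\ge0$. Testing along $W^{1,2}$ works exactly when $\gamma>2$. Testing along $W^{3/4,4}$ or $C^{1/2}$, which scale in the same way, works exactly when $\gamma>0$. The difference comes from an endpoint inequality, Proposition 4. The case $X=W^{1,1}$, $\Psi(s)=s$ shows that summability of $H^+$ along every absolutely continuous arc is not enough.

The classical hypotheses have been relaxed in other directions. Ioffe [3] extended the existence theorems of [1]. Cesari, La Palm and Sanchez [5], following Tonelli and McShane, let growth fail on slender sets. Clarke [6] treated slow growth by an indirect method. To our knowledge, the conditions (2) have not been classified before.

Several of our tools are borrowed. The role of uniform integrability in semicontinuity was identified by Ioffe [4], and Proposition 1 is in that spirit. Proposition 2 adapts the classical gluing argument for superposition operators [8]. We use the Calderón–Zygmund decomposition and the maximal theorem [10]. Thin channels in which fast motion is cheap are familiar from constructions of singular minimizers, such as those in [7].

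## 2. Reduction to Uniform Integrability

Write
$$B_r=\{x\in\mathcal A:\ \|x\|_\infty\le r,\ \|\dot x\|_1\le1\}.$$
If $x\in\mathcal A$ and $\|x\|_\infty\le r$, then $[0,1]$ can be cut into at most $1+\|\dot x\|_1$ intervals, on each of which $x$ agrees with a member of $B_r$. One cuts by arc length and extends each piece by constants.

**PROPOSITION 1.** *Suppose that, for every $p$ and $r$, the functions $H^+(\cdot,x(\cdot),p)$, $x\in B_r$, are uniformly integrable. Then the sets (1) are weakly compact.*

*Proof.* Let $\Lambda$ be one of the sets (1). Given $s\ge0$ and $\varepsilon>0$, choose a finite set $P$ with $\max_{p\in P}p\cdot v\ge s|v|$ for all $v$, and put $V=\max_{p\in P}H^+(\cdot,\cdot,p)$. There is $k=k(s,\varepsilon)\ge0$ such that $d_x(t)=[V(t,x(t))-k]^+$ has integral at most $\varepsilon$ for $x\in B_r$. By cutting, every $x\in\mathcal A$ with $\|x\|_\infty\le r$ satisfies
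$$L(t,x,\dot x)\ge s|\dot x|-k-d_x,\qquad \int_0^1d_x\le\varepsilon(1+\|\dot x\|_1).\tag{3}$$

Since $l$ is bounded below on bounded sets, $\int L(t,x,\dot x)$ is bounded above on $\Lambda$. Taking $s=2$ and $\varepsilon=1$ in (3) gives a bound $\|\dot x\|_1\le N$ on $\Lambda$. Taking $s=0$ then bounds $\int L^-$, and hence gives a bound $\int L^+\le N'$. For arbitrary $s$ and measurable $D$ we obtain
$$s\int_D|\dot x|\le N'+1+N+k(s,1)|D|,\qquad x\in\Lambda .$$
The derivatives are thus uniformly integrable, and $\Lambda$ is relatively weakly compact by the Dunford–Pettis theorem.

By the Eberlein–Šmulian theorem, it remains to show that $\Lambda$ contains the weak limit $x$ of any weakly convergent sequence $x_i\in\Lambda$. Clearly $\|x\|_\infty\le r$. The de la Vallée Poussin criterion provides a superlinear Young function $\Theta$ with $\int\Theta(|\dot x_i|)\le1$ for all $i$. The Lagrangian
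$$L_\varepsilon=\max\{L,-k(0,\varepsilon)\}+\varepsilon\Theta(|v|)$$
satisfies our standing assumptions and the basic growth condition. Rockafellar's theorem for the corresponding functional $\Phi_\varepsilon$, together with (3), gives
$$\Phi(x)\le\Phi_\varepsilon(x)\le\liminf\Phi_\varepsilon(x_i)\le\beta+\varepsilon(1+N)+\varepsilon .$$
Let $\varepsilon\to0$. ∎

When all absolutely continuous arcs are tested, the uniformity in (2) is automatic.

**PROPOSITION 2.** *Let $W:[0,1]\times\mathbb R^n\to[0,\infty]$ be such that $W(t,x(t))$ is summable for each $x\in\mathcal A$ with $\|x\|_\infty\le r$. Then $\int_0^1W(t,x(t))\,dt$ is bounded on $B_r$.*

*Proof.* Otherwise there are $x_k\in B_r$ for which the integral is at least $2^{k+2}$. Cut $[0,1]$ into at most $2^{k+1}$ intervals of length at most $2^{-k}$, on each of which $x_k$ has variation at most $2^{-k}$. One of them, $I_k$, contributes at least $2$ to the integral. After passing to a subsequence, the graph of $x_k|_{I_k}$ lies within $2^{-k}$ of a fixed point $(t_*,\xi)$.

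By monotone convergence, $I_k$ has a closed subinterval $I_k'$ that omits $t_*$ and contributes at least $1/2$. Passing to a further subsequence, we may assume that the $I_k'$ are disjoint and approach $t_*$ monotonically from one side. Join the pieces $x_k|_{I_k'}$ by segments, and extend by constants, with the value $\xi$ at $t_*$.

The resulting arc is continuous, bounded by $r$, of finite variation, and absolutely continuous on closed intervals omitting $t_*$. It therefore belongs to $\mathcal A$. But $W$ has infinite integral along it, a contradiction. ∎

The two propositions and the de la Vallée Poussin criterion give the following.

**COROLLARY.** *Let $\Psi(s)/s\to\infty$. If $\Psi(H^+(t,x(t),p))$ is summable for each $p$ and each $x\in\mathcal A$, then the sets (1) are weakly compact.*

## 3. Compactness of the Level Sets

**COMPACTNESS THEOREM.** *Suppose that $H$ satisfies the $(X,\Psi)$ growth condition for an admissible pair. Then the sets (1) are weakly compact in $\mathcal A$.*

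We must pass from bounds along regular arcs to bounds along all arcs of $B_r$. Dyadic intervals below are closed subintervals of $[0,1]$.

Given $x\in\mathcal A$ and a positive $\lambda\ge\|\dot x\|_1$, replace $x$ by its affine interpolant on each maximal dyadic interval where the mean of $|\dot x|$ exceeds $\lambda$. This is the Calderón–Zygmund decomposition of $\dot x$. The resulting arc $x_\lambda\in\mathcal A$ satisfies
$$|\dot x_\lambda|\le2\lambda,\qquad\|\dot x_\lambda\|_1\le\|\dot x\|_1,\qquad\|x_\lambda\|_\infty\le\|x\|_\infty,\qquad|\{x_\lambda\ne x\}|\le\|\dot x\|_1/\lambda.\tag{4}$$
This will be enough for case (b).

For case (c), fix $1<m<q<\infty$ and put $\alpha=1-1/m$. For continuous $y$, let $\Delta_Qy$ be its increment over the dyadic interval $Q$, and define the *energy*
$$E(y)=\sum_QE_Q(y),\qquad E_Q(y)=\big(|\Delta_Qy|/|Q|^\alpha\big)^q .$$
We quote the following result, whose first assertion in the scalar case goes back to Kamont.

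**PROPOSITION 3** [9, Theorem 2.2 and Remark 2.1]. *Let $\theta=\alpha+1/q$. On continuous arcs, $E(y)^{1/q}$ is equivalent to the seminorm of $W^{\theta,q}$. Bounded subsets of $W^{\theta,q}$ are bounded in $C^\alpha$.*

Let $Z$ be the set of continuous, nondecreasing real functions on $[0,1]$ with finite energy.

**PROPOSITION 4.** *Let $F:[0,1]\to[0,2]$ be absolutely continuous with $\dot F\ge1$, and let $f:[0,1]\to[0,\infty]$ be measurable. Put*
$$K(z)=\int_{\{z=F\}}f^m\,dt .$$
*If $K(z)\le1$ for all $z\in Z$ with $E(z)\le1$, then $\int_0^1f\le C$, where $C$ depends only on $m$ and $q$.*

*Proof.* All constants in this proof depend only on $m$ and $q$. We use three elementary estimates:
$$
\begin{aligned}
&\sum_{Q'\subset Q}E_{Q'}(z)=E_Q(z)\sum_{j\ge0}2^{j(1-q/m)}\le CE_Q(z)&&\text{if $z$ is affine on $Q$;}\\
&\sum_{Q'\supset Q}(h/|Q'|^\alpha)^q\le C(h/|Q|^\alpha)^q&&\text{if $h\ge0$;}\\
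&E_{Q'}(z)\le2^{\alpha q}E_Q(z)&&\text{if $z$ is monotone and $Q'$ is a child of $Q$.}
\end{aligned}\tag{5}
$$

We may assume that $F$ is Lipschitz. Indeed, the hypotheses pass to the pair $F_\lambda$, $f1_{\{F_\lambda=F\}}$, and we can then let $\lambda\to\infty$ using (4) and Fatou's lemma. Since $q>m$, we now have $E(F)<\infty$.

*Step 1: a set function.* Let $z\in Z$. For levels $z(0)=b_0\le\dots\le b_k=z(1)$, consider the truncations $\min\{\max\{z,b_{i-1}\},b_i\}$. Their increments are nonnegative and add up to those of $z$, so their energies add up to at most $E(z)$. By dominated convergence, these energies depend continuously on the levels. We can therefore arrange that all but the last equal $1$, and the last is at most $1$. At each time $z$ equals one of the truncations. Hence
$$K(z)\le1+E(z).$$
In particular, $\int f^m=K(F)$ is finite. For a compact interval $J\subset\mathbb R$, define
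$$\sigma(J)=\sup\{K(z)-E(z):\ z\in Z,\ z([0,1])\subset J\}.$$
Then $0\le\sigma\le1$, and $\sigma$ is monotone under inclusion.

For a dyadic interval $Q=[a,b]$ and a number $h\ge\Delta_QF$, put
$$J=[F(a),F(a)+h],\qquad J^\pm=J\pm h,\qquad J^*=J^-\cup J\cup J^+.\tag{6}$$
We claim that
$$\sigma(J^-)+\sigma(J^+)\le\sigma(J^*)+C_1(h/|Q|^\alpha)^q.\tag{7}$$
Let $z^\pm\in Z$ have values in $J^\pm$. As $F$ is strictly increasing, $\{z^-=F\}\subset[0,a]$ and $\{z^+=F\}\subset[b,1]$. Let $z$ equal $z^-$ on $[0,a]$ and $z^+$ on $[b,1]$, and be affine on $Q$. Then $z$ is nondecreasing, has values in $J^*$, and satisfies $K(z)\ge K(z^-)+K(z^+)$.

The dyadic intervals lying on either side of $Q$ contribute at most $E(z^-)+E(z^+)$ to $E(z)$. All others contain $Q$ or lie in $Q$, and by (5) they contribute at most $C_1(h/|Q|^\alpha)^q$. This proves (7).

*Step 2: a decomposition of $f^m$.* Let $A$ be a large constant, to be fixed below. Choose $N\ge1$ so that
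$$A\sum_{|Q|\le2^{-N}}E_Q(F)\le1 ,$$
and call the dyadic intervals of length $2^{-N}$ *leaves*. Assign the capacities
$$c_Q=A\sum_{Q'\subset Q}E_{Q'}(F)\quad\text{to a leaf }Q,\qquad c_Q=AE_Q(F)\quad\text{to a longer interval }Q.$$

Starting from the leaves, each of these intervals receives a function $g_Q\ge0$ supported in $Q$. A leaf receives $f^m1_Q$. Any other interval receives the sum of the functions passed on by its children. Put $w_Q=\int g_Q$. If $w_Q\le c_Q$, then $Q$ keeps all of $g_Q$. Otherwise $Q$ *overflows*: it keeps $(c_Q/w_Q)g_Q$ and passes on the rest, which has integral $w_Q-c_Q$.

We claim that, for $A$ large enough,
$$w_Q\le2\sigma(F(Q))\quad\text{whenever $Q$ overflows.}\tag{8}$$
Let $T$ consist of those $Q'\subset Q$ such that every dyadic interval from $Q'$ up to $Q$, inclusive, overflows. Balancing what is received and passed on within $T$, we find that the integral of $f^m$ over the leaves in $T$ is
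$$M=w_Q+\sum_{Q'\in T\setminus\{Q\}}c_{Q'}\ \ge\ \sum_{Q'\in T}c_{Q'} .$$

The interval $Q$ is tiled by the leaves in $T$ and by the children outside $T$ of the other members of $T$. Let $z=F$ on tiles of the first kind, and let $z$ be the affine interpolant of $F$ on tiles of the second kind. Extend $z$ by constants outside $Q$. Its values lie in $F(Q)$, and $K(z)\ge M$.

To estimate $E(z)$, note first that $E_{Q'}(z)=E_{Q'}(F)$ if $Q'\in T$ or if $Q'$ lies in a leaf of $T$. By (5), the intervals inside a tile of the second kind, with parent $P\in T$, contribute at most $CE_P(F)$. The ancestors of $Q$ contribute at most $CE_Q(F)$, and the remaining intervals contribute nothing. Thus
$$E(z)\le\frac{C_2}{A}\sum_{Q'\in T}c_{Q'}\le\frac{C_2}{A}M,$$
with $C_2$ independent of $A$ and $N$. Fix $A=\max\{4C_1,2C_2\}$. Then $K(z)-E(z)\ge M/2\ge w_Q/2$, which proves (8).

Let $\mathcal O$ be the finite family of overflowing intervals other than $[0,1]$. For $Q\in\mathcal O$ with parent $\widehat Q$, define $a_Q$ and $h_Q$ by
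$$a_Q=\min\big\{w_Q,\ A(\Delta_{\widehat Q}F/|Q|^\alpha)^q\big\}=A(h_Q/|Q|^\alpha)^q.\tag{9}$$
Since $w_Q>AE_Q(F)$, we have
$$0<\Delta_QF\le h_Q\le\Delta_{\widehat Q}F.\tag{10}$$

Let $k_Q$ be the part of the function passed on by $Q$ that $\widehat Q$ keeps. It is supported in $Q$, and $\int k_Q\le\min\{w_Q,c_{\widehat Q}\}\le a_Q$. Hölder's inequality and (9) give
$$\int k_Q^{1/m}\le|Q|^\alpha a_Q^{1/m}=A^{1/q}h_Q\,a_Q^{\,\omega},\qquad \omega=\frac1m-\frac1q>0 .$$
Now $f^m$ is the sum of the $k_Q$, of what the leaves keep, and of what $[0,1]$ passes on. The last two parts have integrals at most $1$ and $2$, by the choice of $N$ and by (8). Since $s\mapsto s^{1/m}$ is subadditive,
$$\int_0^1f\le3+A^{1/q}\sum_{Q\in\mathcal O}h_Q\,a_Q^{\,\omega}.\tag{11}$$

*Step 3: a packing estimate.* For $Q\in\mathcal O$, form the intervals (6) with $h=h_Q$. By (8), $a_Q\le2\sigma(J_Q^*)$. Since $A\ge4C_1$, inequality (7) yields
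$$\sigma(J_Q^-)+\sigma(J_Q^+)\le\tfrac32\sigma(J_Q^*).$$
Put $\kappa=3/4$. Then one of $J_Q^\pm$, which we call $J_Q'$, satisfies $\sigma(J_Q')\le\kappa\,\sigma(J_Q^*)$. Partition $\mathcal O$ into the classes
$$\mathcal O_{ij}=\{Q:\ \kappa^{i+1}<a_Q/2\le\kappa^i,\quad\kappa^{j+1}<\sigma(J_Q^*)\le\kappa^j\},\qquad0\le j\le i .$$

We show that, within one class, the middle halves of the intervals $J_Q'$ have bounded overlap. Suppose that a point $u$ lies in this middle half for every $Q$ in a nonempty family $\mathcal F\subset\mathcal O_{ij}$, and let $h=\max_{Q\in\mathcal F}h_Q$. Then
$$\sigma([u-h/4,\,u+h/4])\le\kappa^{j+1}.$$
For each $Q\in\mathcal F$, on the other hand, $J_Q^*\subset[u-3h_Q,u+3h_Q]$ and $\sigma(J_Q^*)>\kappa^{j+1}$. Hence $h/12<h_Q\le h$.

The numbers $a_Q$ in the class agree up to a factor $4/3$. By (9), the lengths $|Q|$, $Q\in\mathcal F$, therefore take at most $C$ values. For a fixed length, distinct parents have nonoverlapping images $F(\widehat Q)$. These images meet $[u-3h,u+3h]$, and by (10) each is longer than $h/12$. There are thus boundedly many of them, and $\mathcal F$ has at most $C$ members.

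All the $J_Q'$ lie in $[-2,6]$, so bounded overlap gives $\sum_{Q\in\mathcal O_{ij}}h_Q\le C$. The sum in (11) is consequently at most $C\sum_{i\ge0}(i+1)\kappa^{i\omega}$, which is finite. ∎

*Proof of the Compactness Theorem.* Fix $p$ and $r$, and let $R$ be large in terms of $r$ and $X$. Take $c$ and $\varphi$ from (2), put $V(t,x)=c[H(t,x,p)-\varphi(t)]^+$, and let $S>0$ bound the supremum in (2). Since $H^+\le V/c+|\varphi|$, Proposition 1 reduces the theorem to the uniform integrability of the functions $V(\cdot,x(\cdot))$, $x\in B_r$.

*Case (a).* The set $B_r$ is bounded in $X$, so the de la Vallée Poussin criterion applies.

*Case (b).* Let $x\in B_r$ and $\lambda\ge1$. By (4), $\int|\dot x_\lambda|^m\le(2\lambda)^{m-1}$. We can therefore cut $x_\lambda$ into at most $2^m\lambda^{m-1}$ pieces, each of which extends by constants to an arc of norm at most $r+1$ in $X$. It follows that $\int\Psi(V(t,x_\lambda))\le2^mS\lambda^{m-1}$, and so
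$$|\{t:V(t,x(t))>s\}|\le\frac1\lambda+\frac{2^mS\lambda^{m-1}}{\Psi(s)} .$$
For large $s$, take $\lambda=\Psi(s)^{1/m}$. The right side becomes $(1+2^mS)\Psi(s)^{-1/m}$. This is independent of $x$ and integrable at infinity, which gives uniform integrability.

*Case (c).* If $q=\infty$, then $X=C^\alpha$. By the embedding in Proposition 3, the growth condition then also holds for $W^{\alpha+1/q',q'}$ with any finite $q'>m$, and this space has the same critical exponent. So we may assume $q<\infty$.

For $x\in B_r$ put $F(t)=t+\int_0^t|\dot x|$. The map $\Gamma=x\circ F^{-1}$, extended by constants to $\mathbb R$, is $1$-Lipschitz and bounded by $r$. Let $z\in Z$ with $E(z)\le1$. Then $y=\Gamma\circ z$ has $E(y)\le1$, so $\|y\|_X\le R$ by Proposition 3. Moreover, $y=x$ on $\{z=F\}$.

Let $f(t)=V(t,x(t))$ where this value exceeds $k$, and $f(t)=0$ elsewhere. We obtain
$$K(z)\le S\delta_k,\qquad\delta_k=\sup_{s>k}\frac{s^m}{\Psi(s)} .$$
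Proposition 4 and homogeneity give $\int f\le C(S\delta_k)^{1/m}$. This tends to $0$ as $k\to\infty$, uniformly in $x\in B_r$. ∎

**EXISTENCE THEOREM.** *Suppose that $H$ satisfies the $(X,\Psi)$ growth condition for an admissible pair. If $\Phi$ has a uniformly bounded minimizing sequence, then $\Phi$ attains its infimum over $\mathcal A$.*

*Proof.* We may assume $\inf\Phi<\infty$. For a suitable $r$, the sets (1) with $\beta>\inf\Phi$ are nonempty, nested and weakly compact. Any point of their intersection is a solution. ∎

*Example.* Let $w:[0,1]\to\mathbb R^2$ be the von Koch curve in its standard parametrization. It satisfies $|w(t)-w(t')|\ge c_0|t-t'|^d$, where $c_0>0$ and $d=\log3/\log4<4/5$. Let
$$L(t,x,v)=|x-w(t)|^{1/4}|v|^2 .$$
For $p\ne0$ we have $H=\frac14|p|^2|x-w(t)|^{-1/4}$. Thus $H(t,w(t),p)=+\infty$ at every time, and the basic growth condition fails on every interval.

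Let $y$ range over a bounded subset of $C^{4/5}$. On any interval of sufficiently small fixed length, the increments of $y-w$ have norm at least $\frac12c_0|t-t'|^d$. If $t_0$ minimizes $|y-w|$ on that interval, then $|y(t)-w(t)|\ge\frac14c_0|t-t_0|^d$ there. Hence (2) holds with $\varphi=0$ and $\Psi(s)=s^b$ whenever $5<b<4/d$. Since $m=5$, both theorems apply.

## 4. Nonexistence of Solutions

We now show that no other pair will do, even for smooth Lagrangians whose growth degenerates at a single instant. Let $e_1$ be the first coordinate vector.

**NONEXISTENCE THEOREM.** *Let $X=W^{\theta,q}$ be a test space, and suppose that $(X,\Psi)$ is not admissible. Take $n=1$ if $\theta=1$, and $n=2$ if $\theta<1$. Then there is a $C^\infty$ function $L\ge0$ on $[0,1]\times\mathbb R^n\times\mathbb R^n$, convex in $v$, with the following properties.*

1. *$H$ satisfies the $(X,\Psi)$ growth condition, with $\varphi=0$.*
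2. *$H(\cdot,\cdot,p)$ is bounded above on $[\delta,1]\times\mathbb R^n$ for every $p$ and every $\delta>0$.*
3. *The problem of minimizing $\int_0^1L(t,x,\dot x)\,dt$ subject to $x(0)=0$, $x(1)=e_1$ has a uniformly bounded minimizing sequence, but no solution in $\mathcal A$.*

*In particular, the sets (1) for this problem are not all weakly compact.*

The Lagrangian will be built from a function $V(t,x)$, which is a speed up to which motion costs nothing.

**PROPOSITION 5.** *Let $V\ge0$ be $C^\infty$ on $(0,1]\times\mathbb R^n$ and bounded on each $[\delta,1]\times\mathbb R^n$. Suppose that $\int_0^1\Psi(V(t,y(t)))\,dt$ is bounded on bounded subsets of $X$. Suppose also that there are Lipschitz arcs $x_k$ and numbers $\delta_k\in(0,1]$ tending to $0$ such that*
$$x_k(0)=0,\qquad x_k=e_1\text{ on }[\delta_k,1],\qquad|x_k-e_1|\le2,\qquad\int_0^1\big[|\dot x_k|-V(t,x_k)\big]^+\le2^{1-k}.\tag{12}$$
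*Then there is a Lagrangian as in the theorem.*

*Proof.* Choose $0=\rho_0<\rho_1<\cdots$ tending to infinity, with $\rho_k\ge\|\dot x_k\|_\infty$. Let $\zeta$ be smooth and nondecreasing, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Put
$$g(s)=\int_0^s\sum_{i\ge0}\zeta(u-\rho_i)\,du .$$
This function is smooth, convex, nondecreasing, and superlinear at $+\infty$. It vanishes for $s\le0$, and $g(s)\le ks^+$ for $s\le\rho_k$.

Choose a smooth function $b$ on $(0,1]$ lying between $\frac12\Psi^{-1}(t^{-1/2})$ and $\Psi^{-1}(t^{-1/2})$. Then $\Psi(b)$ is summable, $b$ is bounded away from $0$, and $b(t)\to\infty$ as $t\to0$. Define
$$L(t,x,v)=|x-e_1|^2+g\big(|v|-b(t)-V(t,x)\big),$$
where the second term is taken to be $0$ at $t=0$. That term vanishes near every point with $t=0$ or $v=0$. Hence $L$ is $C^\infty$. It is also nonnegative and convex in $v$.

The conjugate $g^*$ is finite on $[0,\infty)$, and
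$$H(t,x,p)\le|p|\big(b(t)+V(t,x)\big)+g^*(|p|).$$
This gives property 2. It also gives $cH^+\le\frac13(b+V+1)$ for a suitable $c=c(p)>0$. Property 1 follows from the convexity of $\Psi$.

Finally, $x_k$ has cost at most $4\delta_k+k2^{1-k}$, so the infimum is $0$. Every continuous arc with $x(0)=0$ has $\int|x-e_1|^2>0$, so the infimum is not attained. ∎

The integral test in (b) calls for a staircase whose rise is spread over many different slopes.

**PROPOSITION 6.** *Let $1<m<\infty$ and $\int_1^\infty\Psi^{-1/m}=\infty$. Let $I$ be a nondegenerate compact interval and $0<\varepsilon<1$. Then there are a continuous, piecewise affine function $\xi$, increasing from $0$ to $1$ on $I$, and a nonnegative $V\in C_c^\infty(\operatorname{int}I\times\mathbb R)$, such that*
$$\int_I\big[\dot\xi-V(t,\xi)\big]^+\le\varepsilon\tag{13}$$
*and*
$$\int_I\Psi(V(t,y))\le\varepsilon+C\int_I|\dot y|^m\quad\text{for all }y\in W^{1,m}(I).\tag{14}$$
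*The constant $C$ depends only on $m$.*

*Proof.* Define
$$\lambda_0=1/|I|,\qquad s_j=\min\{\Psi^{-1}(\lambda_j^m),\ \lambda_j/2\},\qquad\lambda_{j+1}=2\lambda_j-s_j .$$
Then $\frac32\lambda_j\le\lambda_{j+1}\le2\lambda_j$, the $s_j$ increase to infinity, and $\Psi(s_j)\le\lambda_j^m$.

We have $\sum s_j/\lambda_j=\infty$. This is clear if $s_j=\lambda_j/2$ infinitely often. Otherwise $\Psi(s_j)=\lambda_j^m$ for large $j$, and divergence follows from
$$\int_{s_j}^{s_{j+1}}\Psi^{-1/m}\le\frac{s_{j+1}}{\lambda_j}\le\frac{2s_{j+1}}{\lambda_{j+1}} .$$
We can thus choose positive integers $\nu$ and then $N$ so that
$$\prod_{j<\nu}\Big(1-\frac{s_j}{2\lambda_j}\Big)\le\frac\varepsilon2,\qquad\frac{|I|}{2N}\sum_{j<\nu}\lambda_j^m\le\varepsilon.\tag{15}$$

Call $I$ the *riser* of level $0$. On a riser of level $j$, the function $\xi$ will have mean slope $\lambda_j$. For $j<\nu$, divide each such riser into $2N$ equal intervals. These are alternately *ramps* of level $j$, on which $\xi$ is affine with slope $s_j$, and risers of level $j+1$. This is consistent because $(s_j+\lambda_{j+1})/2=\lambda_j$. On the risers of level $\nu$, let $\xi$ be affine. Its total rise on them is $\lambda_\nu2^{-\nu}|I|$, which is the product in (15).

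Take $\eta>0$ such that $\xi$ rises by at least $4\eta$ on every riser. For each ramp $P$, choose a smooth function $0\le\chi_P\le1$ with compact support in
$$\{(t,x):\ t\in\operatorname{int}P,\ |x-\xi(t)|<\eta\},$$
equal to $1$ on the graph of $\xi$ over a subinterval of length $(1-\varepsilon/2)|P|$. Let $V=\sum_Ps_{j(P)}\chi_P$, where $j(P)$ is the level of $P$. The ramps do not overlap. They contribute at most $\varepsilon/2$ to the integral in (13), and so do the final risers. This proves (13).

Now let $y\in W^{1,m}(I)$. Say that $y$ *meets* a ramp if $|y-\xi|<\eta$ somewhere on it. The integrand on the left of (14) vanishes outside the ramps that are met, and is at most $\lambda_j^m$ on those of level $j$.

Consider first the ramps that are met while no other ramp with the same parent riser is met. At each level their total length is at most $|I|/(2N)$. By (15), they contribute at most $\varepsilon$ in all.

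Suppose next that $y$ meets two ramps $P,P'$ with the same parent, of level $j$ and length $d$. Let $k\ge1$ be the number of risers of level $j+1$ between them. The convex hull of $P\cup P'$ has length $(2k+1)d\le3kd$. The variation of $y$ on it is at least
$$k\lambda_{j+1}d-2\eta\ge\tfrac12k\lambda_{j+1}d .$$
The mean of $|\dot y|$ there is therefore at least $\lambda_{j+1}/6\ge\lambda_j/4$.

Let $G$ be the uncentered maximal function of $|\dot y|1_I$. We have shown that $\Psi(V(t,y))\le\lambda_j^m\le(4G)^m$ on $P$. The Hardy–Littlewood inequality $\int G^m\le C\int_I|\dot y|^m$ completes the proof of (14). ∎

*Proof of the Nonexistence Theorem.* We verify the hypotheses of Proposition 5 in each case.

*The space $W^{1,m}$, $1<m<\infty$.* Apply Proposition 6 on $[2^{-k},2^{1-k}]$ with $\varepsilon=2^{-k}$, for each $k\ge1$. Let $V$ be the sum of the resulting functions, and let $x_k$ be the $k$th staircase extended by constants. Then (12) holds, and
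$$\int_0^1\Psi(V(t,y))\le1+C\|\dot y\|_m^m .$$

In the remaining cases, straight channels suffice. We shall choose slopes $s_k$, with $s_1\ge4$ and $s_{k+1}\ge4s_k$, and widths $\eta_k>0$. The intervals $I_k=(1/s_k,4/s_k)$ are then disjoint. Put
$$y_k(t)=s_kt-2\quad\text{if }n=1,\qquad y_k(t)=(s_kt-2,\ 2^{-k})\quad\text{if }n=2,$$
and let $U_k=\{(t,x):t\in I_k,\ |x-y_k(t)|<\eta_k\}$. Choose $\chi_k\in C_c^\infty(U_k)$ with $0\le\chi_k\le1$, equal to $1$ on the graph of $y_k$ over $[2/s_k,3/s_k]$. Set $V=\sum s_k\chi_k$.

Let $x_k$ be the polygonal arc that takes the values $0$, $y_k(2/s_k)$, $y_k(3/s_k)$, $e_1$ at the times $0$, $2/s_k$, $3/s_k$, $4/s_k$, and is constant afterwards. Its first and third segments have length at most $2^{-k}$ each. On the middle segment, $|\dot x_k|=V(t,x_k)$. Hence (12) holds.

For $y\in X$, let $\tau_k$ be the measure of the set of times at which $(t,y(t))\in U_k$. We must bound $\sum\Psi(s_k)\tau_k$ on bounded subsets of $X$. Any two such times $t<t'$ satisfy
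$$s_k(t'-t)\le2\eta_k+|y(t')-y(t)|.\tag{16}$$

*The space $W^{1,1}$.* Since $\Psi$ is convex and (a) fails, $\Psi(s)\le Cs$. Take $s_k=4^k$ and $\eta_k=2^{-k}$. By (16), $s_k\tau_k\le2\eta_k+\int_{I_k}|\dot y|$. The sum is thus at most $C(2+\|\dot y\|_1)$.

*The space $W^{1,\infty}$.* Take $s_k=4^k$ and $\eta_k=1/\Psi(s_k)$, and let $\|\dot y\|_\infty\le R$. If $s_k\ge2R$, then (16) gives $\Psi(s_k)\tau_k\le4/s_k$. The other terms add up to at most $\Psi(2R)$.

*The spaces with $\theta<1$.* Put $\alpha=1-1/m$. Since (c) fails, we can choose the slopes so that
$$\Psi(s_k)\le Cs_k^m,\qquad s_k^{-\alpha}\le4^{-k}.$$
Take $\eta_k=s_k^{1-m}=s_k^{-m\alpha}$, which is at most $4^{-k}$. On a bounded subset of $X$, the $\alpha$-Hölder constants are bounded by some $R$.

With $u=(t'-t)s_k^m$, inequality (16) gives $u\le2+Ru^\alpha$. So $u$ is bounded in terms of $R$ and $\alpha$, and the terms $\Psi(s_k)\tau_k$ are uniformly bounded.

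If the graph of $y$ meets both $U_k$ and $U_j$ with $j>k$, comparison of the second coordinates gives
$$2^{-k-1}\le2\eta_k+R(4/s_k)^\alpha\le(2+4R)4^{-k}.$$
Thus $2^k\le4+8R$, and at most $1+\log_2(4+8R)$ terms of the sum are nonzero. This gives the required bound. ∎

*Remark.* For $\theta=1$ the examples are scalar, so the criterion is already necessary in dimension one. For $\theta<1$ the second coordinate prevents a test arc from visiting many channels. We have not determined whether (c) remains necessary when only scalar problems are considered.
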